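\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ua}{\underline{\alpha}}

\title{Exact termination of the proximal augmented Lagrangian method for QP and a matching lower bound for LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yu bounded the number of proximal point iterations needed to solve a linear program in terms of the initial gap and an angle that can be arbitrarily small. We extend their theorem to convex quadratic programs and monotone linear complementarity problems, with a bound that depends only on the size of the problem. The outer iteration is the proximal augmented Lagrangian method, whose bound-constrained subproblems may be solved inexactly. A least-squares test after each subproblem either finishes the computation or supplies the next parameters. For arbitrary real data with $n$ variables and $m$ equations, the method returns an exact solution, or a certificate that none exists, after $O((m+n)^2)$ subproblems. No sharpness, strict complementarity or feasibility assumption is made. If the data have $N$ distinct entries, a faster update of the parameters needs at most $N+2$ subproblems. We also prove a matching lower bound: every rule whose step sizes are bounded by a function of the current residual or optimality gap needs $N-5\sqrt N$ iterations on some linear programs with $N=\Theta((m+n)^2)$.
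\end{abstract}

\section{Introduction}

The subject of this paper is the convex quadratic programming (QP) problem
\begin{equation}\label{qp}
\min\ \tfrac12x^TQx+c^Tx\qquad{\rm s.t.}\quad x\in\Omega=\{x\in\R^n\mid Ax=b,\ x\ge0\},
\end{equation}
with real data, $Q$ positive semidefinite and $A\in\R^{m\times n}$. Linear programming (LP) is the case $Q=0$. We put $\nu=m+n$ and assume $\nu\ge2$. Solving (\ref{qp}) amounts to solving the Karush--Kuhn--Tucker system
\begin{equation}\label{kkt}
Qx+c-A^Ty-s=0,\qquad Ax=b,\qquad x,s\ge0,\qquad x^Ts=0.
\end{equation}

The proximal augmented Lagrangian method (proximal ALM) of Rockafellar \cite{RockALM} reduces (\ref{qp}) to a sequence of bound-constrained problems:
\begin{equation}\label{palm}
\begin{aligned}
x^{k+1}&=\arg\min_{x\ge0}\Big\{\tfrac12x^TQx+c^Tx-(y^k)^T(Ax-b)+\tfrac{\beta_k}{2}\|Ax-b\|^2+\tfrac1{2\alpha_k}\|x-x^k\|^2\Big\},\\
y^{k+1}&=y^k-\beta_k(Ax^{k+1}-b).
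\end{aligned}
\end{equation}
It is the outer iteration of the PAL-Hom method of Wang and Yu \cite{WY}. The limit $\alpha_k=\infty$ is the classical ALM. The limit $\beta_k=\infty$ is the proximal point method, which for LP is the projection step
\begin{equation}\label{ppa}
x^{k+1}=P_\Omega(x^k-\alpha_kc).
\end{equation}
The main theorem of \cite{WY}, Theorem 2 there, concerns (\ref{ppa}) on a solvable LP. One step is enough if $\alpha_0$ is large. If $\alpha_k\ge\ua>0$ for all $k$, the number of steps is at most about
\begin{equation}\label{wy}
\frac{c^Tx^1-c^Tx^*}{\ua\,(1-\cos\theta_{\min})\|c\|^2}+2,
\end{equation}
where $x^*$ is optimal and $\theta_{\min}>0$ is an angle determined by $\Omega$ and $c$. Even for fixed $m$ and $n$, this number can be arbitrarily large.

Finite termination on LP goes back at least to Bertsekas \cite{Bert} and Rockafellar \cite{RockPPA}, and Ferris \cite{Ferris} proved it for convex problems with weak sharp minima. For the one-step property see Mangasarian and Meyer \cite{MM}; Gonz\'alez-Sanz and Nutz \cite{GN} found the exact threshold on polytopes. Bui et al.\ \cite{BLM} bounded the number of steps of the closely related alternating projection method. For (\ref{palm}) on LP, finite termination was studied by Wright \cite{Wright} and, without exact solution of every subproblem, by Li, Sun and Toh \cite{LST}. The thresholds and bounds in these works depend on the numerical values of the data.

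Part of this dependence can be removed by other methods. Dadush et al.\ \cite{DNV} solve an LP exactly with $O(mn)$ calls of an approximate solver, at an accuracy given by a condition number of $A$ that must be known or guessed. Cui et al.\ \cite{CLM} solve separable convex QP with a number of operations that depends only on $A$. A strongly polynomial algorithm for LP was recently given by OpenAI and accelerated by Li, Tang and Fang \cite{LTF}. These results do not concern (\ref{palm}). We know of no published bound on the number of its iterations that is polynomial in $m$ and $n$ alone.

Three obstacles stand in the way of such a bound. First, the iterates need not reach a solution of a QP: on $\min\{x^2/2\mid x\ge0\}$ they satisfy $x^{k+1}=x^k/(1+\alpha_k)$. Second, no schedule fixed in advance can work, since a step (\ref{ppa}) from a feasible point has length at most $\alpha_k\|c\|$ and the solution can be arbitrarily far away. Third, an adaptive rule does not know that distance, or even whether a solution exists, and there are exponentially many active sets on which it may be delayed.

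We therefore add a test to each iteration. It does not change the iterates. It computes a number $\rho\ge0$ from at most $n+2$ linear least-squares problems. If $\rho=0$, the problem is settled exactly. Otherwise the next parameters are taken at least of order $\rho^{-\eta}$, for a fixed integer $\eta\ge2$. If the data have $N$ distinct entries, Theorem \ref{main} shows that the method stops within
\[
20N\lceil\log_\eta\nu\rceil\ \text{iterations, and within }N+2\text{ iterations if $\eta$ is large.}
\]
For $\eta=\nu$ this is $O(\nu^2)$. Theorem \ref{lower} shows that neither the order $\nu^2$ nor the coefficient of $N$ in $N+2$ can be reduced, even on LP and even by a rule that is told the current optimality gap. As in \cite{WY}, we count outer iterations in exact arithmetic. Large parameters make the subproblems ill-conditioned, and we claim no bound on the work needed to solve them.

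Several tools are borrowed. Proximal parameters tied to a power of a residual were used by Hager and Zhang \cite{HZ} to obtain local superlinear convergence. The test combines homogenization, as in Andersen and Ye \cite{AY}, with the inner loop of Lawson and Hanson \cite{LH} and Wolfe \cite{Wolfe}. It plays the role of the final rounding step of interior-point methods \cite{KMY}. The count in Theorem \ref{chain} is a pigeonhole argument in the style of Siegel's lemma and of Strassen \cite{Strassen}. Its closest relative is the bound on dissociated sets of minors in the OpenAI algorithm, as reported in \cite[(4.3)]{LTF}. The lower bound uses a polytope with quadratically many controlled vertices in a planar image. Related phenomena are known from extended formulations of polygons \cite{FRT,KSZ}. We prove the versions of these tools that we need.

Section \ref{sec:test} describes the test and the algorithm. Section \ref{sec:qp} proves the termination theorem for QP. Section \ref{sec:lp} returns to LP and proves the lower bound.

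\section{A termination test for the proximal ALM}\label{sec:test}

In this section and the next, the only property of $Q$ used in the proofs is $x^TQx\ge0$. The results therefore hold for (\ref{kkt}) with nonsymmetric $Q$ as well. For $m=0$ this is the monotone linear complementarity problem. All norms without a subscript are Euclidean.

\subsection{Inexact subproblems}

Let $\alpha_k,\beta_k\in(0,\infty]$, not both infinite, with $1/\infty=0$. A \emph{step} from $(x^k,y^k)$ is a triple with $x^{k+1},s^{k+1}\ge0$, $(x^{k+1})^Ts^{k+1}=0$ and
\begin{equation}\label{step}
\begin{aligned}
Qx^{k+1}+c-A^Ty^{k+1}-s^{k+1}+(x^{k+1}-x^k)/\alpha_k&=\varepsilon^k,\qquad \|\varepsilon^k\|^2\le1/\alpha_k,\\
Ax^{k+1}-b+(y^{k+1}-y^k)/\beta_k&=0.
\end{aligned}
\end{equation}
For $\varepsilon^k=0$ these are the optimality conditions of (\ref{palm}). With finite parameters the system is strongly monotone, so a step always exists. An infinite parameter is allowed whenever a step exists, for instance $\beta_k=\infty$ if $\Omega\ne\emptyset$.

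\subsection{Homogenization}

For $u=(x,s,t,y)\in\R^n\times\R^n\times\R\times\R^m$, define a matrix $G$ with $\nu$ rows and a vector $h$ by
\[
Gu=\begin{pmatrix}Qx+tc-A^Ty-s\\ Ax-tb\end{pmatrix},\qquad h^Tu=t-c^Tx+b^Ty.
\]
We call $u$ \emph{admissible} if $x,s\ge0$, $t\ge0$, $x^Ts=0$ and $h^Tu=1$.

\begin{proposition}\label{zero}
Let $u=(x,s,t,y)$ be admissible with $Gu=0$. If $t>0$, then $(x,y,s)/t$ solves (\ref{kkt}). If $t=0$, then (\ref{kkt}) has no solution.
\end{proposition}

\begin{proof}
The first claim is immediate. If $t=0$, then $Ax=0$, $Qx=A^Ty+s$ and $b^Ty-c^Tx=1$. Hence $x^TQx=0$, which gives $Q^Tx=-Qx$ because $Q+Q^T$ is positive semidefinite. A solution $(x^*,y^*,s^*)$ of (\ref{kkt}) would satisfy
\[
0\le x^Ts^*=x^TQx^*+c^Tx=-b^Ty-s^Tx^*+c^Tx\le-1.\qedhere
\]
\end{proof}

For symmetric $Q$, the case $t=0$ gives $Qx=0$ and $A^Ty\le0$. Then either $b^Ty>0$, and $y$ proves that $\Omega$ is empty, or $c^Tx<0$, and $x$ is a direction of unboundedness.

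The next estimate is the reason for this choice of $h$. It contains no distance to a solution, and it holds even if there is no solution.

\begin{proposition}\label{small}
Consider a step with $\alpha_k\ge8\|x^k\|^2$ and $\beta_k\ge8\|y^k\|^2$. Put $\gamma=\min\{\alpha_k,\beta_k\}$ and $u=(x^{k+1},s^{k+1},1,y^{k+1})$. Then $h^Tu>0$ and $\|Gu\|^2/(h^Tu)^2\le4/\gamma$.
\end{proposition}

\begin{proof}
Write $x,y$ for $x^{k+1},y^{k+1}$, and $g_1,g_2$ for the two blocks of $Gu$. Complementarity gives $x^Tg_1+y^Tg_2=x^TQx+c^Tx-b^Ty$. So for every step, whatever the parameters,
\begin{equation}\label{ident}
h^Tu=1+x^TQx-x^Tg_1-y^Tg_2\ge1-x^Tg_1-y^Tg_2.
\end{equation}
For finite parameters, (\ref{step}) reads $x=x^k-\alpha_k(g_1-\varepsilon^k)$ and $y=y^k-\beta_kg_2$. By Young's inequality,
\begin{align*}
-x^Tg_1&\ge\frac{\alpha_k}4\|g_1\|^2-\frac{\alpha_k}2\|\varepsilon^k\|^2-\frac{\|x^k\|^2}{\alpha_k}\ge\frac\gamma4\|g_1\|^2-\frac58,\\
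-y^Tg_2&\ge\frac{3\beta_k}4\|g_2\|^2-\frac{\|y^k\|^2}{\beta_k}\ge\frac\gamma4\|g_2\|^2-\frac18.
\end{align*}
If a parameter is infinite, the corresponding block $g_i$ vanishes and the final bound in its line is trivial. Therefore $h^Tu\ge\frac14(1+\gamma\|Gu\|^2)\ge\frac12\sqrt\gamma\,\|Gu\|$.
\end{proof}

\subsection{Least-squares correction}

The residual in Proposition \ref{small} depends on the history of the run. We now decrease it to a value that depends only on the data and an index set. For every set $J$ of coordinates of $u$ with $h_J\ne0$, let
\begin{equation}\label{ls}
\rho(J)=\min\{\|Gu\|^2\mid h^Tu=1,\ \supp u\subseteq J\}.
\end{equation}
The positive numbers among the $\rho(J)$ are called \emph{critical values}. There are finitely many, and $\rho_*$ denotes the smallest ($\rho_*=1$ if there is none). Given an admissible $u$, we proceed as follows.

\medskip
\textbf{Step 1}: Let $J$ consist of all $y$-coordinates and of those coordinates of $(x,s,t)$ in which $u$ is positive. Compute any minimizer $\hat u=(\hat x,\hat s,\hat t,\hat y)$ in (\ref{ls}). If $(\hat x,\hat s,\hat t)\ge0$, return $\hat u$.

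\textbf{Step 2}: Otherwise replace $u$ by the last point of the segment from $u$ to $\hat u$ at which $(x,s,t)\ge0$, and go to Step 1.

\begin{proposition}\label{corr}
The correction solves at most $n+2$ problems (\ref{ls}). Its output $\hat u$ is admissible, and the support of $(\hat x,\hat s,\hat t)$ is contained in that of the input $(x,s,t)$. The number $\|G\hat u\|^2$ is zero or a critical value, and it is at most the initial $\|Gu\|^2$.
\end{proposition}

\begin{proof}
The current $u$ is feasible in (\ref{ls}). By convexity, no point of the segment has a larger residual than $u$. Along the segment $h^Tu=1$ is preserved, and coordinates outside $J$ stay zero, so complementarity is preserved. Initially at most $n+1$ coordinates of $(x,s,t)$ are positive, and each Step 2 makes one of them zero. The output attains $\rho(J)$ for the last set $J$.
\end{proof}

The complete method is Algorithm \ref{alg}. By Proposition \ref{zero}, its answer is correct whenever it stops.

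\begin{algorithm}[h]
\caption{Proximal ALM with the termination test}\label{alg}
\begin{algorithmic}
\REQUIRE $x^0\in\R^n$, $y^0\in\R^m$, $\tau_0=\frac12$
\FOR{$k=0,1,2,\dots$}
\STATE Choose $\alpha_k,\beta_k$, compute a step (\ref{step}), and put $u=(x^{k+1},s^{k+1},1,y^{k+1})$.
\STATE If $h^Tu\le0$, put $\rho_{k+1}=1$. Otherwise correct $u/h^Tu$ to $\hat u$ and put $\rho_{k+1}=\|G\hat u\|^2$.
\IF{$\rho_{k+1}=0$}
\STATE Stop. Return the solution $(\hat x,\hat y,\hat s)/\hat t$ if $\hat t>0$, and the certificate $\hat u$ if $\hat t=0$.
\ENDIF
\STATE $\tau_{k+1}=\min\{\tau_k,\rho_{k+1}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix an integer $\eta\ge2$. We call iteration $k$ \emph{long} if
\begin{equation}\label{long}
\alpha_k\ge\max\{8\|x^k\|^2,\ 4\tau_k^{-\eta}\},\qquad \beta_k\ge\max\{8\|y^k\|^2,\ 4\tau_k^{-\eta}\}.
\end{equation}
The right-hand sides are known when the parameters are chosen, so every iteration can be made long.

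\section{Finite termination for QP}\label{sec:qp}

Let $N\ge1$ and $\xi\in\R^N$ be such that each entry of $Q,A,b,c$ is one of $0,\pm1,\pm\xi_1,\dots,\pm\xi_N$. One can always take $N\le n^2+mn+m+n$, and for sparse data $N$ is much smaller. A \emph{chain of length $L$} is a sequence of critical values $w_1,\dots,w_L$ with
\[
w_1\le\tfrac12,\qquad w_{i+1}\le w_i^{\eta}\quad(1\le i<L).
\]
Although there may be exponentially many critical values, chains are short.

\begin{theorem}\label{chain}
There is no chain of length $20N\lceil\log_\eta\nu\rceil$. If $\eta\ge(7\nu)^{3N}$, there is no chain of length $N+2$.
\end{theorem}

\begin{proof}
The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative. Put $H=\nu^{2\nu}$. We first show that each critical value equals $f(\xi)/\tilde f(\xi)$, where $\tilde f(\xi)>0$ and $f,\tilde f$ are integer polynomials in $N$ variables of degree at most $2\nu$ and weight at most $H$.

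Let $\rho(J)>0$. Then $h_J$ is orthogonal to the kernel of the column submatrix $G_J$, since otherwise (\ref{ls}) would have value zero. Choose $I\subseteq J$ indexing a basis of the column space of $G_J$, so that $1\le|I|\le\nu$. Any $u$ supported in $J$ can be replaced by a vector supported in $I$ with the same $Gu$, and hence the same $h^Tu$. With the positive definite matrix $W=G_I^TG_I$ we obtain
\[
\rho(J)=\frac1{h_I^TW^{-1}h_I}=\frac{\det W}{h_I^T\operatorname{adj}(W)\,h_I}.
\]
The entries of $W$ are integer polynomials in $\xi$ of degree at most $2$ and weight at most $\nu$. The numerator and the denominator therefore have degree at most $2\nu$ and weight at most $\nu!\,\nu^\nu\le H$.

Now let $w_i=f_i(\xi)/\tilde f_i(\xi)$ be a chain of length $L=\lambda N$ with $\lambda\ge1$. For $a\in\{0,\dots,\eta-1\}^L$ put $w^a=\prod_iw_i^{a_i}$. Suppose that $i$ is the last index at which $a$ and $a'$ differ, and that $a_i>a_i'$. Then
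\[
\frac{w^a}{w^{a'}}\le w_i\prod_{l<i}w_l^{1-\eta}\le w_i\prod_{l<i}\frac{w_l}{w_{l+1}}=w_1\le\frac12.
\]
Thus any two of the $\eta^L$ positive numbers $w^a$ differ by a factor of at least $2$. Each exceeds the sum of all smaller ones, so their $2^{\eta^L}$ subset sums are distinct. The polynomials
\[
F_a=\prod_{i=1}^Lf_i^{a_i}\tilde f_i^{\,\eta-1-a_i}
\]
satisfy $F_a(\xi)=w^a\prod_i\tilde f_i(\xi)^{\eta-1}$. Hence the subset sums of the $F_a$ are $2^{\eta^L}$ distinct integer polynomials.

Each of these polynomials has degree at most $2\nu L\eta$. The number of monomials of at most that degree is
\[
\binom{N+2\nu L\eta}{N}\le\big({\rm e}(1+2\nu\lambda\eta)\big)^N\le(8\nu\lambda\eta)^N.
\]
Each coefficient has absolute value at most $\eta^LH^{L(\eta-1)}\le H^{2L(\eta-1)}$, so it takes one of at most $H^{2L\eta}$ values. Comparing the two counts and using $\log_2H\le2\nu^2$ gives $\eta^L\le4L\eta\nu^2(8\nu\lambda\eta)^N$. Since $4N\le4^N$, it follows that
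\begin{equation}\label{count}
\eta^{L-N-1}\le(32\lambda^2\nu^3)^N.
\end{equation}

Let $j=\lceil\log_\eta\nu\rceil\ge1$ and $\lambda=20j$. Then $L-N-1\ge(\lambda-2)N$ and
\[
\eta^{\lambda-2}\ge2^{17j-2}\nu^3>12800j^2\nu^3=32\lambda^2\nu^3,
\]
which contradicts (\ref{count}). If $L=N+2$, then $\lambda\le3$, and (\ref{count}) gives $\eta\le(288\nu^3)^N<(7\nu)^{3N}$.
\end{proof}

\begin{theorem}\label{main}
For arbitrary real data and any $(x^0,y^0)$, Algorithm \ref{alg} has the following properties.
\begin{enumerate}[\rm(i)]
\item An iteration with $\alpha_k\ge8\|x^k\|^2$, $\beta_k\ge8\|y^k\|^2$ and $\min\{\alpha_k,\beta_k\}>4/\rho_*$ is the last one. In particular, one iteration is enough if $\alpha_0$ and $\beta_0$ are large.
\item Suppose that (\ref{kkt}) is solvable and that $\varepsilon^k=0$, $\ua\le\alpha_k<\infty$ and $\beta_k=\kappa\alpha_k$ for all $k$, with fixed $\ua>0$ and $\kappa\in(0,\infty]$. Then the algorithm stops after finitely many iterations.
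\item Whatever parameters are used in the other iterations, the algorithm stops no later than in its $L$-th long iteration, where
\[
L=20N\lceil\log_\eta\nu\rceil.
\]
If $\eta\ge(7\nu)^{3N}$, the same holds with $L=N+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Propositions \ref{small} and \ref{corr} give $\rho_{k+1}<\rho_*$. Since $\rho_{k+1}$ is zero or a critical value, it is zero.

(ii) Suppose that the run is infinite. Let $(x^*,y^*,s^*)$ solve (\ref{kkt}). Write $v=(x,y)$ and $\|v\|_\kappa^2=\|x\|^2+\|y\|^2/\kappa$, and let $g^{k+1}=Gu$ for the vector $u=(x^{k+1},s^{k+1},1,y^{k+1})$ of iteration $k$. Subtracting (\ref{kkt}) from the definition of $g^{k+1}$ gives
\[
(v^{k+1}-v^*)^Tg^{k+1}=(x^{k+1}-x^*)^TQ(x^{k+1}-x^*)+(x^{k+1})^Ts^*+(x^*)^Ts^{k+1}\ge0.
\]
By (\ref{step}), $\alpha_kg^{k+1}=(x^k-x^{k+1},(y^k-y^{k+1})/\kappa)$. Hence
\[
2\alpha_k(v^{k+1}-v^*)^Tg^{k+1}+\|v^{k+1}-v^k\|_\kappa^2=\|v^k-v^*\|_\kappa^2-\|v^{k+1}-v^*\|_\kappa^2.
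\]
Both terms on the left are nonnegative, so both are summable over $k$. As $\alpha_k\ge\ua$, we get $g^{k+1}\to0$ and then $(v^{k+1})^Tg^{k+1}\to0$. By (\ref{ident}), $h^Tu\ge\frac12$ for large $k$. Proposition \ref{corr} then gives $\rho_{k+1}\le4\|g^{k+1}\|^2<\rho_*$ for large $k$. So $\rho_{k+1}=0$, a contradiction.

(iii) Suppose that $k_1<\dots<k_L$ are long iterations and that the algorithm stops in none of them. By Propositions \ref{small} and \ref{corr} and by (\ref{long}), $w_i=\rho_{k_i+1}$ is a critical value with $w_i\le\tau_{k_i}^\eta$. Moreover $\tau_{k_1}\le\frac12$ and $\tau_{k_{i+1}}\le w_i$. Thus $w_1,\dots,w_L$ is a chain, contrary to Theorem \ref{chain}.
\end{proof}

If all iterations are long, their number is $O(\nu^2\log\nu)$ for $\eta=2$ and $O(\nu^2)$ for $\eta=\nu$. If the data have $O(\nu)$ nonzero entries, or if $Q$ and $A$ have entries in $\{0,\pm1\}$, the choice $\eta=\nu$ gives $O(\nu)$ iterations. For $\eta=2$, the term $4\tau_k^{-\eta}$ in (\ref{long}) never exceeds $\max\{16,4\rho_*^{-2}\}$. It is thus at most about the square of the threshold in (i), which the algorithm does not need to know.

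\section{The case of LP and a lower bound}\label{sec:lp}

Let $Q=0$, $\beta_k=\infty$ and $\varepsilon^k=0$, and let the LP be solvable. Then the points $x^k$ of Algorithm \ref{alg} are those of (\ref{ppa}). When the algorithm stops, $(\hat y,\hat s)/\hat t$ is dual feasible. By Proposition \ref{corr} it is complementary to the feasible point $x^{k+1}$, so $x^{k+1}$ itself is optimal. Parts (i) and (ii) of Theorem \ref{main} therefore contain the one-step and finite termination statements of \cite{WY}. Part (iii) gives, for long steps, a replacement for (\ref{wy}).

A lower bound has to restrict the step sizes in some way, because of Theorem \ref{main}(i). We assume only that $\alpha_k$ is bounded by some function of $\tau_k$ and of the current optimality gap. The function may grow arbitrarily fast as these quantities tend to zero.

The hard problem comes from the following polytope. One may think of $q$ as the objective and of $p$ as a horizontal position. The iterates will cross at most one of the thresholds $a_j$ per step.

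\begin{proposition}\label{poly}
Let $d\ge2$ and $r\ge1$ be integers, let $K=r(d-1)$, and let $\omega:(0,1]\to(0,\infty)$ be any function. There exist a polytope $\Pi\subset\R^d$ given by $d+r+1$ inequalities, affine functions $p,q$ that map $\Pi$ into $[0,1]$ with $\min_\Pi q=0$, points $z_0,\dots,z_K\in\Pi$, and numbers $a_j$, $\mu_j>0$ and $1\ge\ell_0\ge\dots\ge\ell_K>0$ such that $p(z_0)\ge a_0$ and
\begin{enumerate}[\rm(a)]
\item $q(z)\ge\ell_j$ for all $z\in\Pi$ with $p(z)\ge a_j$ \quad$(0\le j\le K)$;
\item $\min\{a_{j-1},p(z_j)\}\ge a_j+\mu_j$ and $q(z_j)\le\mu_j^2\,\omega(\ell_{j-1})$ \quad$(1\le j\le K)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start from the simplex with vertices $0,e_1,\dots,e_d$. Define $p,q$ by $p(0)=0$, $q(0)=-1$, $p(e_i)=i/d$ and $q(e_i)=1$. Put $z_0=e_d$, $a_0=1$ and $\mu_0=\ell_0=\frac14$. We cut off a vertex $r$ times, and each cut creates $d-1$ of the points $z_j$. With $j$ the index of the last point created, the following invariant holds before each cut.

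\begin{quote}
The current polytope has a vertex $o$ with exactly $d$ edges and $q(o)<0$. All other vertices have $q>0$. The points $o_1,\dots,o_d$ at which these edges meet $\{q=0\}$ can be numbered so that $a_j-\mu_j>p(o_1)>\dots>p(o_d)$.
\end{quote}
It holds initially with $o=0$, because the crossing points have the values $p=i/(2d)\le\frac12$.

\emph{Choice of the new vertices.} For $i=1,\dots,d-1$ in turn, increase $j$ by one and put
\[
\mu_j=\tfrac14\big(p(o_i)-p(o_{i+1})\big),\qquad a_j=p(o_i)-2\mu_j .
\]
Then $a_j-\mu_j>p(o_{i+1})\ge0$. Also $a_j+\mu_j<p(o_i)<a_{j-1}-\mu_{j-1}$. The last inequality comes from the invariant if $i=1$, and from the preceding value of $i$ otherwise. We can therefore choose $z_j$ in the relative interior of the $i$-th edge, so close to $o_i$ that
\begin{equation}\label{choice}
a_j+\mu_j\le p(z_j)<a_{j-1}-\mu_{j-1},\qquad 0<q(z_j)\le\min\{q(z_{j-1}),\ \mu_j^2\omega(\ell_{j-1})\}.
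\end{equation}
Put $\ell_j=\min\{\ell_{j-1},\mu_jq(z_j)\}$. This gives (b), and the numbers $a_j-\mu_j$ are positive and decreasing. Finally choose a point $o'$ on the $d$-th edge. For the last cut take $o'=o_d$. For the other cuts take $o'$ strictly between $o$ and $o_d$, at a position specified below.

\emph{The cut.} Use the hyperplane through the $d$ chosen points. In affine coordinates with $o$ as origin and its neighbours as unit vectors, the polytope lies in the nonnegative orthant and contains the unit simplex. Every vertex other than $o$ thus has coordinate sum at least $1$, and the hyperplane separates it strictly from $o$. So the cut replaces $o$ by the $d$ chosen points and keeps all other vertices. The vertex $o'$ has exactly $d$ neighbours: the $d-1$ new points $z_j$, and the far end of the $d$-th edge.

\emph{The invariant for $o'$.} If the cut is not the last one, then $q(o')<0$, and all other vertices have $q>0$. As $o'\to o_d$, the points at which the edges at $o'$ meet $\{q=0\}$ all tend to $o_d$. So their $p$-values are below $a_j-\mu_j$ when $o'$ is close enough to $o_d$.

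To make these values distinct, consider the map $\pi=(p,q)$ to the plane. By the invariant, it sends the edges at $o$ injectively into $d$ different lines through $\pi(o)$. Let $\mathcal L$ be the line of the $d$-th edge. The images of the $d$ neighbours of $o'$ are distinct, and only one of them lies on $\mathcal L$. Hence a line through two of these images meets $\mathcal L$ at most once. Choose $o'$ so that $\pi(o')$ avoids these finitely many points. Then the images of the edges at $o'$ lie on different lines through $\pi(o')$, and so they meet $\{q=0\}$ at different values of $p$.

\emph{Proof of (a).} The final polytope $\Pi$ has the vertices $e_1,\dots,e_d,z_1,\dots,z_K$ and the last $o'$, at which $q=0$. So $0\le p,q\le1$ on $\Pi$ and $\min_\Pi q=0$. Fix $j$. By (\ref{choice}), the vertices $e_1,\dots,e_d,z_1,\dots,z_j$ have $q\ge q(z_j)$. All remaining vertices have $p<a_j-\mu_j$. Write $z\in\Pi$ as a convex combination of vertices, with total weight $\lambda$ on the first group. Then $p(z)\le\lambda+a_j-\mu_j$. If $p(z)\ge a_j$, this forces $\lambda\ge\mu_j$, and hence $q(z)\ge\mu_jq(z_j)\ge\ell_j$.
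\end{proof}

\begin{theorem}\label{lower}
Let $m\ge4$, $n\ge m+2$ and $K=(m-3)(n-m-1)$. Let $\ua>0$, and let $\Phi:(0,1]\to(0,\infty)$ be nonincreasing. There exist an LP with $c=e_2$ and optimal value $0$, whose matrix $A\in\R^{m\times n}$ contains a positive multiple of the $m\times m$ identity, and a point $x^0\in\Omega$ with the following properties. All points of $\Omega$ have norm at most $2$. Run Algorithm \ref{alg} from $(x^0,0)$ with exact steps, and with the $\beta_j$ all finite or all infinite. If $k\le K$ and the iterations $j<k$ satisfy
\begin{equation}\label{tame}
\ua\le\alpha_j\le\Phi\big(\min\{\tau_j,\ c^Tx^j\}\big),\qquad\beta_j\ge\ua,
\end{equation}
then the algorithm stops in none of them, $c^Tx^k>0$, and $\|x^k\|\le3$.
\end{theorem}

\begin{proof}
Put $\Psi(\ell)=\Phi(\ell^2/36)$. Apply Proposition \ref{poly} with $d=n-m$, $r=m-3$ and $\omega=1/(4\Psi)$. Fix $\delta>0$ with $\delta\le\ell_K/2$ and $\delta\le\mu_j/8$ for all $j$. Write $\Pi=\{z\mid\sigma(z)\ge0\}$ with an affine map $\sigma:\R^d\to\R^{n-2}$, scaled so that $\|\sigma\|\le\delta/2$ on $\Pi$. Since $\Pi$ is bounded, $\sigma$ is injective. The image of
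\[
\iota(z)=\big(p(z),q(z),\sigma(z)\big)
\]
is thus an affine subspace of $\R^n$ of dimension $n-m$. Write it as $\{x\mid\bar Ax=\bar b\}$, where $\bar A\in\R^{m\times n}$ contains the $m\times m$ identity. We take $A=\Lambda\bar A$, $b=\Lambda\bar b$, $c=e_2$ and $x^0=\iota(z_0)$, with $\Lambda>0$ chosen in Step 3. Then $\Omega=\iota(\Pi)$, all its points have norm at most $2$, and the optimal value is $0$.

\medskip
\textbf{Step 1}: \emph{Let $1\le j\le K$, $x\in\Omega$, $x_1\ge a_{j-1}$ and $0<\alpha\le\Psi(\ell_{j-1})$. Then $x'=P_\Omega(x-\alpha c)$ satisfies $x_1'\ge a_j+3\delta$.}

We have $(x-\alpha c-x')^T(\zeta-x')\le0$ for all $\zeta\in\Omega$. The choice $\zeta=x$ gives $\|x-x'\|^2\le\alpha(x_2-x_2')$, and hence $0\le x_2-x_2'\le\alpha$. For $\zeta=\iota(z_j)$, the last $n-2$ coordinates contribute at most $\delta^2$ in absolute value. Using $x_2'\ge0$ and (b), we get
\[
(x_1-x_1')(\zeta_1-x_1')\le(\alpha-x_2+x_2')(\zeta_2-x_2')+\delta^2\le\alpha\,q(z_j)+\delta^2\le\mu_j^2/4+\delta^2.
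\]
By (b), both $x_1$ and $\zeta_1$ are at least $a_j+\mu_j$. If $x_1'<a_j+\mu_j$, the left side is at least $(a_j+\mu_j-x_1')^2$. In all cases $x_1'\ge a_j+\mu_j/2-\delta\ge a_j+3\delta$.

\medskip
\textbf{Step 2}: \emph{If $k\ge1$, $\bar x\in\Omega$ and $\supp\bar x\subseteq\supp x^k$, then $\rho_k\ge(c^T\bar x)^2/36$.}

This is clear if the correction was skipped, since $0\le c^T\bar x\le1$. Otherwise let $\hat u$ be its output and put $g=\hat tc-A^T\hat y-\hat s$, so that $\|g\|\le\sqrt{\rho_k}$. By Proposition \ref{corr}, $\hat s^T\bar x=0$. With an optimal point $x^*$ we have
\[
b^T\hat y=-g^Tx^*-\hat s^Tx^*\le2\sqrt{\rho_k},\qquad \hat t\,c^T\bar x=g^T\bar x+b^T\hat y\le4\sqrt{\rho_k}.
\]
Since $c^T\hat x\ge0$, we also have $1=h^T\hat u\le\hat t+b^T\hat y$. Multiplying by $c^T\bar x\in[0,1]$ gives $c^T\bar x\le6\sqrt{\rho_k}$.

\medskip
\textbf{Step 3}: \emph{Choice of $\Lambda$.}

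There is $\delta'\in(0,\delta]$ such that every $x\ge0$ within distance $\delta'$ of $\Omega$ is within distance $\delta$ of some $\bar x\in\Omega$ with $\supp\bar x\subseteq\supp x$. Otherwise, since $\Omega$ is compact, a sequence of counterexamples would converge to a point of $\Omega$, and that point would serve as $\bar x$ for all late terms.

Next, let $\|x\|\le3$, $\alpha\ge\ua$ and $x^\circ=P_\Omega(x-\alpha c)$. There are multipliers with
\begin{equation}\label{mult}
c+(x^\circ-x)/\alpha=\bar A^Ty^\circ+s^\circ,\qquad s^\circ\ge0,\qquad(s^\circ)^Tx^\circ=0.
\end{equation}
The left side has norm at most $1+5/\ua$. By Carath\'eodory's theorem, the right side can be formed from a linearly independent family of rows of $\bar A$ and unit vectors. There are finitely many such families, so we may assume $\|y^\circ\|\le Y$, where $Y$ depends only on $\bar A$ and $\ua$.

Choose $\Lambda$ so large that $\Psi(\ell_K)(2KY)^2\le2\Lambda^2\ua\,\delta'^2$. We claim that
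\begin{equation}\label{near}
\|x^{k+1}-P_\Omega(x^k-\alpha_kc)\|\le\delta'
\end{equation}
for every $k<K$ such that $\|x^j\|\le3$, $\ua\le\alpha_j\le\Psi(\ell_K)$ and $\beta_j\ge\ua$ for all $j\le k$. If the $\beta_j$ are infinite, the left side is zero, for any $\Lambda$. If they are finite, put $\bar y^j=\Lambda y^j$, so that $\bar Ax^{j+1}-\bar b=(\bar y^j-\bar y^{j+1})/(\Lambda^2\beta_j)$. Take (\ref{mult}) with $x=x^j$ and $\alpha=\alpha_j$, subtract it from the first line of (\ref{step}), and multiply by $x^{j+1}-x^\circ$. Since $(s^{j+1}-s^\circ)^T(x^{j+1}-x^\circ)\le0$, this yields
\[
\frac{\|x^{j+1}-x^\circ\|^2}{\alpha_j}\le\frac{(\bar y^{j+1}-y^\circ)^T(\bar y^j-\bar y^{j+1})}{\Lambda^2\beta_j}\le\frac{\|\bar y^j-y^\circ\|^2-\|\bar y^{j+1}-y^\circ\|^2}{2\Lambda^2\beta_j}.
\]
It follows that $\|\bar y^{j+1}\|\le\|\bar y^j\|+2Y$. As $\bar y^0=0$, at $j=k$ we have $\|\bar y^k-y^\circ\|\le2KY$, and the same inequality gives (\ref{near}).

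\medskip
\textbf{Step 4}: \emph{Induction.}

We show that for each $k\le K$ reached under (\ref{tame}) there is $\bar x^k\in\Omega$ with
\begin{equation}\label{ind}
\supp\bar x^k\subseteq\supp x^k,\qquad\|\bar x^k-x^k\|\le\delta,\qquad\bar x^k_1\ge a_k.
\end{equation}
For $k=0$ take $\bar x^0=x^0$. Suppose that (\ref{ind}) holds up to $k$. By (a), $c^T\bar x^j\ge\ell_j$ for $j\le k$. Hence $c^Tx^j\ge\ell_j/2$ and $\|x^j\|\le3$ for $j\le k$. By Step 2, $\rho_j\ge\ell_j^2/36>0$ for $1\le j\le k$. These are the assertions of the theorem for $k$.

They also give $\min\{\tau_j,c^Tx^j\}\ge\ell_j^2/36$ for $j\le k$. If $k<K$ and iteration $k$ satisfies (\ref{tame}) too, then $\alpha_j\le\Psi(\ell_j)\le\Psi(\ell_K)$ for $j\le k$, and (\ref{near}) applies. By the choice of $\delta'$, there is $\bar x^{k+1}\in\Omega$ with the first two properties in (\ref{ind}). Since $P_\Omega$ is nonexpansive,
\[
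\|\bar x^{k+1}-P_\Omega(\bar x^k-\alpha_kc)\|\le\delta+\delta'+\delta\le3\delta.
\]
Step 1 with $j=k+1$ now gives $\bar x_1^{k+1}\ge a_{k+1}$.
\end{proof}

Theorem \ref{lower} applies to Algorithm \ref{alg} with equality in (\ref{long}), for every $\eta$. Indeed, take $\ua=1$ and $\Phi(\tau)=\max\{72,4\tau^{-\eta}\}$, and use $\|x^k\|\le3$ inductively. For (\ref{ppa}) it also covers step sizes bounded by any nonincreasing function of the usual residual $\|x^k-x^{k-1}\|/\alpha_{k-1}$. The projection inequality with $\zeta=x^*$ shows that this residual is at least $c^Tx^k/4$.

For $n=2m$, the problem in Theorem \ref{lower} has $\nu=3m$, and we can take $N=m^2+m+1$. Every rule that obeys (\ref{tame}) then needs at least
\[
K+1=(m-2)^2\ge N-5\sqrt N
\]
iterations. Thus the order $\nu^2$ and the coefficient $1$ in the bound $N+2$ of Theorem \ref{main} are optimal for these rules.

The bounds also match for other shapes of $A$. Iteration (\ref{ppa}) does not depend on how the equations are written, so a matrix $A$ of rank $m$ may be assumed to contain the identity. Then $N\le m(n-m)+m+n$, while $K\ge m(n-m)-3n$. The best worst-case number of steps of (\ref{ppa}), over all rules that obey a restriction (\ref{tame}) on problems normalized as in Theorem \ref{lower}, is therefore
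\[
m(n-m)+O(n).
\]

\section{Conclusion}

We have extended the finite termination theorem of Wang and Yu from LP to all convex QPs and monotone linear complementarity problems, and from exact projections to inexact steps of the proximal ALM. With a least-squares test and an explicit update of the parameters, $O((m+n)^2)$ subproblems give an exact solution or a certificate that none exists. The lower bound shows that this order is optimal for step sizes controlled by the residual or the optimality gap, and for LP it determines the leading constant.

The results are theoretical, and we have not tested the method in floating-point arithmetic. We also do not know whether the factor $\log\nu$ in the bound for $\eta=2$ is needed on dense problems.

\end{document}
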